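# AN UNCONDITIONAL DEPTH–WIDTH EXCHANGE FOR NOISY PARALLEL SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

A search that already evaluates $a$ designs per round is given $b>a$ parallel slots. By what factor is its number of feedback rounds certain to fall? We answer this for objectives of range $W$ observed in Gaussian noise of variance $\sigma^2$, with no assumption on the prior or the geometry. With $\kappa=\log(1+W^2/4\sigma^2)$, the guaranteed long-horizon speedup is
$$1+\frac{\log(1+\kappa\sqrt b)}{a\kappa},$$
up to a factor $O(1+\log^*a)$, where $\log^*$ is the iterated logarithm. For $b\le a^2$ we determine the speedup up to absolute constants. At every noise level, there are problems on which widening from $a$ to $a^2/\log a$ saves only a constant factor. When a round carries little information, squaring the width guarantees a speedup of exactly $\Theta(\log^*a)$. The speedups come from two procedures that reproduce the transcript distribution of any given policy. The limits hold for all policies.

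## 1 Introduction

Suppose that a search reaches its target with 100 noisy evaluations per round, and that 1,000 slots become available. The extra slots could replicate each evaluation, or evaluate designs that later rounds might request. If the noise is so large that a round reveals almost nothing, it seems that several rounds could be merged at little cost. We ask whether any saving of this kind is guaranteed.

Anonymous (2027) introduce the iso-regret frontier $b\mapsto N^\star(\varepsilon,b,\delta)$ and bound its height under conditions on prior mass, coverage, regularity, and calibration. Their example without these conditions is limited by the total number of evaluations, so it does not show that width can be wasted. They leave open how far a frontier must descend between two given widths.

We call the guaranteed descent from width $a$ to width $b$ the *exchange rate* $S(a,b)$. Define
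$$B=1+\frac{\log(1+\kappa\sqrt b)}{a\kappa},\qquad L=1+\Big[\log^*a-\log^*\Big(a\kappa+\frac{a^2}{b}\Big)\Big]_+ .\tag{1}$$
Our main result is
$$\max\{B,L\}\ \lesssim\ S(a,b)\ \lesssim\ BL .$$
At high noise $B\asymp1+\sqrt b/a$. The relevant measure of added width is therefore $b/a^2$, although the slot count grows by $b/a$.

The paper makes three contributions:

- We prove an **unconditional exchange law** for all pairs of widths and all noise levels. It is tight up to constants whenever $B$ or $L$ is bounded.
- We give **two exact simulation procedures**, which attain the rates $B$ and $L$ for any policy.
- We construct **hard search problems** whose frontier is flat, up to a constant, from width $a$ to nearly $a^2$.

## 2 Related Work

**Limited adaptivity.** Round complexity has been studied for particular families, including bandits (Perchet et al., 2016), kernelized bandits (Ma et al., 2026), and convex minimization (Balkanski & Singer, 2018). Canonne & Gur (2017) separate successive round budgets in property testing. In noisy selection, tower-shaped schedules find the best of $n$ items in about $\log^*n$ rounds (Agarwal et al., 2017; Cohen-Addad et al., 2018). We use a similar schedule inside a single round, where $\log^*$ becomes a speedup. We know of no earlier characterization of the worst-case speedup between two arbitrary widths.

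**Speculative sampling.** Our procedures follow the draft-and-verify pattern of Leviathan et al. (2023). They borrow tree-shaped drafts (Miao et al., 2024) and verification of whole sequences (Sun et al., 2024; Anari et al., 2025). Kobus & Gündüz (2025) relate the speedup to relative entropy, and Pankratov & Alistarh (2025) prove a logarithmic limit for deterministic drafting. In these works the oracle supplies the target probabilities. Ours supplies only noisy samples, which is what creates the threshold at $a^2$.

**Simulating noisy interaction.** Selecting a sample from about $e^{\mathrm{KL}}$ candidates is standard in channel simulation (Harsha et al., 2010). Rejection sampling on blocks of small information cost appears in Barak et al. (2010). Braverman & Mao (2014) make it exact for the binary symmetric channel, and theirs is the closest antecedent of our first procedure. They count communicated bits, and their parties know their own inputs.

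**Hard instances.** Search in trees with random rewards goes back to Karp & Pearl (1983). Requiring a path to pass a distributional test is similar in spirit to the verifiers used in sample amplification (Axelrod et al., 2020).

## 3 Problem Formulation: The $(a,b)$ Exchange Rate

A *search problem* consists of a finite set of designs, a family $\mathcal F$ of objectives with values in $[-W/2,W/2]$, and a tolerance $\varepsilon>0$. A slot assigned to design $\zeta$ returns $f(\zeta)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Both $W$ and $\sigma$ are known and positive. A round's slots are all assigned before any of its outcomes arrive.

Following Anonymous (2027), let $N^\star(\varepsilon,b,\delta)$ be the least number of rounds in which some policy of width $b$ reports an $\varepsilon$-optimal design with probability at least $1-\delta$. We require this for every $f\in\mathcal F$.

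**Definition 1 (Exchange rate).** Fix $\delta\in(0,1/4]$. For integers $1\le a\le b$,
$$S(a,b):=\liminf_{N\to\infty}\ \inf\ \frac{N}{N^\star(\varepsilon,b,2\delta)},$$
where the infimum is over all problems with the given $W,\sigma$ that satisfy $N^\star(\varepsilon,a,\delta)\le N$.

The second $\delta$ allows a randomized schedule to miss its deadline. Clearly $S(a,b)\ge1$.

We rescale so that $\sigma=1$ and values lie in $[-s,s]$. Thus $s=W/2\sigma$ and $\kappa=\log(1+s^2)$. Logarithms are natural, and $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. The symbols $\lesssim$, $\asymp$, and $C$ involve only absolute constants.

## 4 Limits of the Depth–Width Exchange

### 4.1 Two costs of guessing

To evaluate a later batch now, a simulator must guess the outcome of the current batch. Replication helps because it lets the simulator supply most of the noise itself.

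**Lemma 1 (Noise splitting).** *Evaluate $d$ designs with values $\mu\in[-s,s]^d$, each $\ell\ge2$ times, and let $\hat\mu$ be the vector of averages. Put*
$$p=\mathcal N\big(\hat\mu,(1-1/\ell)\,\mathrm{Id}\big),\qquad q=\mathcal N\big(0,(1+s^2)\,\mathrm{Id}\big).$$
*A draw from $p$ has unconditional law $\mathcal N(\mu,\mathrm{Id})$, and $\mathbb E\,\mathrm{KL}(p\|q)\le d\kappa/2+d/\ell$.*

For a batch of size $a$, the term $a\kappa/2$ is the cost of not knowing the objective. The term $a/\ell$ is the cost of finite replication. Making the second cost constant takes $\ell\asymp a$, and hence about $a^2$ slots.

### 4.2 An unconditional exchange law

**Theorem 1 (Unconditional exchange).** *For all $W,\sigma>0$ and $1\le a\le b$, with $B$ and $L$ as in (1),*
$$\max\{B,L\}\lesssim S(a,b)\lesssim BL.$$

**Corollary 1 (Tight regimes).**

1. *If $b\le a^2$, then $S(a,b)\asymp L$.*
2. *If $a\ge3$ and $b\le a^2/\log a$, then $S(a,b)\asymp1$ at every noise level.*
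3. *If $a\ge2$ and $a\kappa\le1$, then $S(a,a^2)\asymp\log^*a$.*
4. *If $a\kappa\ge\log a$, and in particular if $a=1$, then $S(a,b)\asymp B$ for every $b\ge a$.*

When $a\kappa\ll1$, the law has three phases, up to the factor $L$. The rate is constant until $b\approx a^2$, grows as $\sqrt b/a$ until $b\approx\kappa^{-2}$, and grows logarithmically afterward. When $W/\sigma$ is fixed and $a$ grows, the flat phase extends to widths exponential in $a$.

Sections 5 and 6 give the constructions. All proofs are in Appendix A.

## 5 From Characterization to Simulation

Fix a *reference policy* of width $a$, draw its random seed, and extend it arbitrarily so that it never stops. Both procedures maintain a transcript of this policy and lengthen it in each round. They use fresh evaluations for every position of every draft.

### 5.1 Block speculation in one round

Regard the reference policy as making its evaluations one at a time, and use Lemma 1 with $d=1$. Fix integers $k\ge2$ and $M\ge3$ with $Mk^2\le b$.

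1. **Draft.** Form $M$ independent continuations of the transcript, each with $k$ independent outcomes $\tilde y_t\sim q$. Evaluate every requested design $k$ times. This gives a density $p_t$ at each position of each draft.
2. **Verify.** For each draft, start from $A_0=1$. At step $t$, put $c=M/A_{t-1}$ and take the largest $\alpha\in(0,1]$ for which
$$q_t'=\max\{\alpha q,\ p_t/c\}$$
is a density. With probability $\alpha$, set $y_t=\tilde y_t$. Otherwise draw $y_t$ from the normalization of $(p_t/c-\alpha q)_+$. Set $A_t=A_{t-1}p_t(y_t)/q'_t(y_t)$. Stop at the first time $\tau$ with $A_\tau=M$ or $\tau=k$.
3. **Commit.** Accept each verified block with probability $A_\tau/M$. Append the first accepted block, if there is one.

**Proposition 1.** *Block speculation generates the reference transcript with its exact law. A suitable choice of $k$ and $M$ gives $S(a,b)\gtrsim B$.*

### 5.2 Tower speculation in one round

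The second procedure uses fewer replicates at each successive level and compensates with many more guesses. Use Lemma 1 with $d=a$, and set
$$x_1=8(1+a\kappa+a^2/b),\quad M_j=e^{x_j^2},\quad J_j=\lceil M_j^2\rceil,\quad x_{j+1}=2J_jx_j .$$
Let $h$ be the number of indices with $x_j<a$. If $h=0$, run the reference policy unchanged.

Otherwise build a tree of transcripts with $h$ levels, rooted at the current transcript. At each node of level $j$, evaluate the requested batch $\ell_j=\lceil a/x_j\rceil$ times, obtaining a density $p$. Each such node has $J_j$ independent draft outcomes from $q$, which define its children when $j<h$. The tree does not depend on the evaluations, so they all run in one round.

Now descend from the root. At a node of level $j$, put $p_0=\min\{p,M_jq\}$ and $\alpha=\int p_0$.

- With probability $1-\alpha$, append a draw from the normalization of $p-p_0$ and stop.
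- Otherwise accept each draft $y$ independently with probability $p_0(y)/(M_jq(y))$. Append the first accepted draft and, if $j<h$, move to that child. If none is accepted, append a fresh draw from $p_0/\alpha$ and stop.

**Proposition 2.** *Tower speculation uses at most $b$ slots per round, generates the reference transcript with its exact law, and gives $S(a,b)\gtrsim L$.*

## 6 Hard Search Problems

We describe the construction for $s\le1$. Take a complete tree of depth $N$ whose edges out of each inner node are labeled by $\{\pm1\}^a$. Each inner node $v$ has an unknown vector $\theta_v\in\{\pm1\}^a$ and carries $a$ designs, with values $s\theta_{v,i}/2$.

Let $\gamma=\Pr(|\mathcal N(0,1)|\le s/2)\in[s/3,s/2]$. For a leaf whose path takes the edges $(v_t,y_t)_{t\le N}$, define the overlaps
$$Z_t=\frac{\langle y_t,\theta_{v_t}\rangle}{a\gamma}.$$
Let $\nu$ be the law of $(a\gamma)^{-1}$ times a sum of $a$ independent signs of mean $\gamma$. Call the leaf *good* if the empirical frequency of each possible overlap is within $N^{-1/3}$ of its $\nu$-probability. Every leaf is also a design, with value $s$ if it is good and $0$ otherwise. Take $\varepsilon=s/4$.

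A policy of width $a$ can evaluate the designs at the current node and follow the observed signs. Its overlaps are independent with law $\nu$, for every $\theta$. For large $N$, good leaves therefore exist, they are exactly the $\varepsilon$-optimal designs, and $N^\star(\varepsilon,a,\delta)\le N$.

A wider policy could match the mean overlap by mixing a few well-informed steps with many blind ones. This inflates the second moment, and the proof shows that correcting the inflation costs evaluations on the scale of $a^2$.

**Proposition 3.** *For all $s>0$ and $1\le a\le b$, we have $S(a,b)\lesssim BL$.*

## 7 Conclusion

Under Gaussian noise, enough width reduces depth on every sufficiently deep search problem. An existing batch must be nearly squared, however, before more than a constant saving is guaranteed. Larger savings at smaller widths require structure, such as that assumed by Anonymous (2027).

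The result is a worst-case, long-horizon statement, and its constants are not optimized. When $B$ and $L$ are both large, our bounds differ by the factor $\min\{B,L\}\le1+\log^*a$. We have not closed that gap.

## A Formal Theory

### A.1 Standard tools

Besides the Azuma–Hoeffding inequality, we use four facts.

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
- **Sub-Gaussian bounds.** We have $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2r^2/2}$ if $X$ lies in an interval of length $2r$, or if $X$ is an $r$-Lipschitz function of a standard normal variable.
- **Chebyshev's association inequality.** A nondecreasing and a nonincreasing function of the same variable have nonpositive covariance.
- **Tail integration.** If $K\ge1$ and $\Pr(X>x)\le Ke^{-x^2/4w}$ for $x\ge2\sqrt w$, then $\mathbb EX_+\le C\sqrt{w(1+\log K)}$.

### A.2 Proofs of the speedups

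Suppose an exact simulator makes bounded progress per round, with conditional mean at least $v$ reference rounds. By Azuma's inequality it completes $N$ reference rounds within $(1+o(1))N/v$ rounds, with probability $1-o(1)$ uniformly over problems. Stopping it at that deadline shows $S(a,b)\ge v$. It therefore suffices to prove exactness and bound the mean progress.

#### A.2.1 Proof of Lemma 1

The first claim holds because the variances $1/\ell$ and $1-1/\ell$ add to one. Coordinate $i$ contributes expected divergence
$$\frac12\Big[\log\frac{1+s^2}{1-1/\ell}+\frac{1+\mu_i^2}{1+s^2}-1\Big]\le\frac\kappa2+\frac1\ell .\qquad\square$$

#### A.2.2 Proof of Proposition 1

**Verification is well defined.** Before stopping, $c>1$. The integral of $\max\{\alpha q,p_t/c\}$ is continuous in $\alpha$, below $1$ at $\alpha=0$, and at least $1$ at $\alpha=1$. So the required $\alpha$ exists.

Since $q'_t\ge p_t/c$, we have $A_t\le M$. Equality holds whenever $y_t$ comes from the residual density. Verification thus continues only along the draft, where the necessary evaluations are available.

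**Exactness.** The draft $\tilde y_t$ is independent of $\hat\mu_t$ and of the earlier verification steps. Given those, $y_t$ therefore has density $q'_t$. Let $Q$ be the resulting law of $(\hat\mu_t,y_t)_{t\le\tau}$. Let $P$ be its law when each $y_t$ is instead drawn from $p_t$, with the same definitions of $A_t$ and $\tau$. Then $dP/dQ=A_\tau$.

Each block is consequently accepted with probability $1/M$, and the first accepted block has law $P$. Under $P$, Lemma 1 shows that each outcome has the correct conditional law given the earlier steps. Since $\tau$ is a stopping time, concatenating accepted blocks gives the exact transcript law.

**Clipping does not increase divergence.** Write $r=p_t/q$. The function $p_t/q_t'=\min\{r/\alpha,c\}$ is nondecreasing in $r$, and $q/q_t'=\min\{1/\alpha,c/r\}$ is nonincreasing. Both have mean one under $q_t'$. The association inequality gives $\mathbb E_{p_t}[q/q'_t]\le1$. By Jensen's inequality,
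$$\mathrm{KL}(p_t\|q_t')-\mathrm{KL}(p_t\|q)=\mathbb E_{p_t}\log(q/q_t')\le0.$$

**Progress.** The event $\{\tau\ge t\}$ is determined before $\hat\mu_t$ is drawn. Summing Lemma 1 over the steps gives
$$\mathbb E_P\log A_\tau\le(\kappa/2+1/k)\,\mathbb E_P\tau .$$
Put $\eta=P(A_\tau=M)$. Using $\log x\ge1-1/x$ on the complementary event,
$$\mathbb E_P\log A_\tau\ge\eta\log M+(1-\eta)-Q(A_\tau<M)\ge\eta(\log M-1).$$
Also $1-\eta\le P(\tau=k)\le\mathbb E_P\tau/k$. Hence
$$1\le\mathbb E_P\tau\,\Big(\frac1k+\frac{\kappa/2+1/k}{\log M-1}\Big).\tag{2}$$

Set $x=\kappa\sqrt b$ and $k=\lfloor\log(1+x)/4\kappa\rfloor$. If $k\le1$, then $B\le9$ and the bound $S\ge1$ suffices.

Otherwise take $M=\lfloor b/k^2\rfloor$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ gives $M\ge15(1+x)$, so $\log M-1\ge1+4\kappa k$. By (2), $\mathbb E_P\tau\ge k/2$. Some block is accepted with probability $1-(1-1/M)^M\ge1/2$. Thus $S\ge k/4a$, while $B\le1+6k/a$. $\square$

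#### A.2.3 Proof of Proposition 2

**Width.** Level $j$ has $n_j=J_1\cdots J_{j-1}$ nodes, so $n_j/x_j=2^{1-j}/x_1$. For $j\le h$ we have $2\le\ell_j\le2a/x_j$. The number of slots is at most
$$\sum_{j\le h}n_ja\ell_j\le4a^2/x_1\le b.$$

**Exactness.** Given $p$, each draft is accepted with probability $\alpha/M_j$, and an accepted draft has density $p_0/\alpha$. The fallback draw has the same density. The appended outcome therefore has density $p_0+(p-p_0)=p$.

Given the selected child's transcript, its evaluations and drafts are independent of the choices made so far. Lemma 1 thus applies at every step.

**Progress.** Let $r=p/q$. Since $\mathbb E_p(\log r)_-=\mathbb E_q[r(\log r)_-]\le1$, Markov's inequality gives
$$1-\alpha\le\Pr_p(r>M_j)\le\frac{\mathrm{KL}(p\|q)+1}{\log M_j}.$$
The fallback has probability at most $\alpha e^{-\alpha J_j/M_j}\le M_j/J_j\le1/\log M_j$. By Lemma 1, the probability of stopping early at level $j$ is at most
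$$\frac{a\kappa/2+x_j+2}{x_j^2}\le\frac2{x_j}.$$
These probabilities sum to at most $4/x_1\le1/2$. Hence $S\ge\max\{1,h/2\}$.

Finally, $x_j\ge8$ implies $x_{j+1}\le\exp(\exp x_j)$. Since $x_{h+1}\ge a$,
$$\log^*a\le2h+\log^*x_1\le2h+\log^*(a\kappa+a^2/b)+C .$$
Thus $L\le2h+C\lesssim S$. $\square$

### A.3 Proofs of the limits

Write $L_a(g)=1+[\log^*a-\log^*g]_+$.

#### A.3.1 The gain from one round

The next lemma bounds how much one round can improve the score of any path. It is the source of the iterated logarithm.

**Lemma 2 (Best path).** *Let $R,\beta>0$ and $\rho=R^2/\beta$. In a finite rooted tree with out-degree at most $2^a$, give the inner nodes weights $e_v\ge0$ with $\sum_ve_v\le\beta$. Give each edge $(v,y)$ a random value $\xi_{v,y}\le2R$. Suppose that the vectors $(\xi_{v,y})_y$ are independent across $v$, and that*
$$\mathbb Ee^{t\xi_{v,y}}\le e^{t^2e_v}\qquad(t\ge0).$$
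*Let $G$ be the positive part of the largest root-to-leaf sum.*

*(a) If $\rho\ge1$, then $\mathbb EG\le CR\,L_a(\rho)$.*

*(b) Suppose that $\mathbb Ee^{\lambda\xi_{v,y}}\le1$ on all edges, for some $\lambda>0$. Then for every $g\ge\max\{\rho,1/\rho\}$,*
$$\mathbb EG\le CR\,L_a(g)+\frac{1+\log(g/\rho)}{\lambda}.$$

*Proof.* In (a), put $g=\rho$. Set $g_0=g\ge1$. For $j\ge1$, put $g_j=e^{g_{j-1}}$ if $g_{j-1}<a$, and $g_j=2g_{j-1}$ otherwise. Call these *tower* and *doubling* indices, respectively. There are at most $L_a(g)$ tower indices.

Let $w(v)$ be the total weight of the subtree rooted at $v$. Give $v$ level $0$ if $w(v)>R^2/g_0$, and level $j\ge1$ if
$$R^2/g_j<w(v)\le R^2/g_{j-1}.$$
Nodes with $w(v)=0$ receive no level. Their outgoing values are almost surely nonpositive and can be ignored.

The nodes of level at most $j$ form a rooted subtree. Its terminal nodes have disjoint subtrees in the original tree, each of weight above $R^2/g_j$. It is therefore a union of fewer than $g_j/\rho\le g_j^2$ paths from the root. In case (a), level $0$ is empty.

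Levels never decrease along a path. We split the edges of a path into those *inside* a level and at most one *exit* from each level.

**Edges inside level $j\ge1$.** These edges form an initial segment of the level-$j$ part of one of the paths above. That part has total weight at most $w_j:=R^2/g_{j-1}$. Apply Ville's inequality to $\exp(t\sum\xi-t^2\sum e_v)$ with $t=x/2w_j$. Some partial sum exceeds $x$ with probability at most $e^{-x^2/4w_j}$.

A union bound and tail integration show that the largest such contribution has expectation at most
$$CR\sqrt{(1+\log g_j)/g_{j-1}}.$$
This is at most $CR$ for each tower index, and sums to at most $CR$ over the doubling indices.

**Edges inside level $0$.** Only case (b) is relevant. Ville's inequality for $\exp(\lambda\sum\xi)$ and a union bound give the tail $(g/\rho)e^{-\lambda x}$. The expected contribution is at most $(1+\log(g/\rho))/\lambda$.

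**Exits.** An exit from level $0$ or from a tower level contributes at most $2R$. For a doubling index $j$, a node $v$ of that level with $e_v>0$, and $x\ge2\sqrt{w_j}$,
$$\Pr(\xi_{v,y}>x)\le e^{-x^2/4e_v}\le\frac{e_v}{w_j}\,e^{-x^2/4w_j}.$$
The second inequality holds because $u\mapsto u^{-1}e^{-x^2/4u}$ increases on $(0,x^2/4]$. Summing over these nodes and their edges gives the tail $2^ag_{j-1}^2e^{-x^2/4w_j}$. The largest exit thus has expected positive part at most
$$CR\sqrt{(a+\log g_{j-1})/g_{j-1}}.$$
Here $g_{j-1}$ starts at $a$ or above and doubles, so these terms sum to at most $CR$. Adding the contributions proves the lemma. $\square$

#### A.3.2 Posterior increments

Assume $s\le16$, and use the problem of Section 6 with $s$ replaced by $\min\{s,1\}$. Then $\gamma^2\asymp\kappa$. Put
$$I=a\gamma^2,\qquad\beta=18b/a^2,$$
so that
$$B\asymp1+\frac{\log(1+I\sqrt\beta)}{I},\qquad L\asymp L_a(I+1/\beta).\tag{3}$$

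Consider a width-$b$ policy that uses $N'\le N$ rounds. Draw all signs $\theta_{v,i}$ independently and uniformly. Throughout, $N\to\infty$ with $a,b,s$ fixed.

In the *null experiment*, every leaf has value $0$. Under the same noise and seed, the real and null runs agree until a good leaf is evaluated. The real success probability is therefore at most the null probability that some *named* leaf is good. A leaf is named if it is evaluated or reported, and there are at most $N'b+1$ such leaves.

We work in the null experiment and include the seed in the history. The likelihood factorizes, so the signs remain independent under the posterior. Let $m_v$ and $m'_v$ be the posterior means of $\theta_v$ before and after a given round. If that round spends $n_v$ slots at $v$, put $e_v=18n_v/a^2$. Then $\sum_ve_v\le\beta$. Given the earlier history, the coordinates $m'_{v,i}$ are independent with means $m_{v,i}$.

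**Lemma 3.** *Given the earlier history, $\mathbb E\|m_v'-m_v\|^2\le(a\gamma)^2e_v$. If $F:[-1,1]^a\to\mathbb R$ is $2/(a\gamma)$-Lipschitz in each coordinate, then for all real $t$,*
$$\mathbb Ee^{t(F(m'_v)-\mathbb EF(m'_v))}\le e^{t^2e_v}.$$

*Proof.* Consider one sign $\theta$ that is evaluated $n$ times in the round, and put $r^2=ns^2/4\le\frac94n\gamma^2$. Bayes' rule gives
$$m'=\tanh(\operatorname{artanh}m+r^2\theta+r\omega),$$
where $\omega$ is standard normal and independent of $\theta$. We claim that
$$\mathbb Ee^{t(m'-m)}\le e^{t^2r^2}.\tag{4}$$
For $r\ge1$, this follows from $|m'|\le1$. For $r<1$, the variable $m'$ is $r$-Lipschitz in $\omega$ given $\theta$, and its two conditional means differ by at most $2r^2$. The two sub-Gaussian bounds multiply to give $e^{t^2(r^2+r^4)/2}$, which proves (4).

In particular, $\operatorname{Var}m'\le2r^2$. Summing over coordinates gives the first claim.

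For the second, we symmetrize as in Kontorovich (2014). Let $m''$ be an independent copy of $m'$, and let $\phi$ be $K$-Lipschitz. Jensen's inequality, symmetry, and (4) give
$$\mathbb Ee^{t(\phi(m')-\mathbb E\phi(m'))}\le\mathbb E\cosh\big(tK(m'-m'')\big)\le e^{2t^2K^2r^2}.$$
For $K=2/(a\gamma)$, the exponent is at most $18t^2n/a^2$. Apply this to the successive differences of the Doob martingale of $F(m'_v)$. $\square$

#### A.3.3 Proof of Proposition 3 for $s\le16$

Under $\nu$, we have $\mathbb EZ=1$ and $\mathbb EZ^2\le1+1/I$. For a fixed function $\phi$, every good leaf satisfies $\sum_t\phi(Z_t)=N\,\mathbb E_\nu\phi+o(N)$.

For $R\ge1$, let $H(x)=R\sin(x/R)$. This function is odd and satisfies
$$|H|\le R,\quad|H'|\le1,\quad|H''|\le1/R,\quad H(x)\ge x-x^2/2R.$$
In each of two cases we choose $R$ and an edge score $F_y(m_v)$. We write $\Psi_n$ for the largest total score of a root-to-leaf path after round $n$.

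**Case 1: $I^2\beta\le1$.** Take $R=1+\sqrt\beta$, so that $R\asymp B$ by (3). Use the score
$$F_y(m)=H\big(\langle y,m\rangle/a\gamma\big).$$
Then $\Psi_0=0$.

By Taylor's theorem and Lemma 3, $\mathbb EF_y(m'_v)-F_y(m_v)\le e_v/2R$. Along any path, these drifts total at most $\beta/2R\le R$. The centered increments $\xi_{v,y}=F_y(m'_v)-\mathbb EF_y(m'_v)$ satisfy the hypotheses of Lemma 2(a), and
$$\rho=(1+1/\sqrt\beta)^2\ge\max\{1,\ I+1/\beta\}.$$
Summing over rounds gives $\mathbb E(\Psi_{N'})_+\le CN'BL$.

Now condition on the final history, and let $m_v$ denote the final means. Put
$$V=\sum_v\|m_v\|^2/(a\gamma)^2.$$
Orthogonality of martingale increments and Lemma 3 give $\mathbb EV\le N'\beta\le N'R^2$.

For a named leaf, put $X_t=\langle y_t,m_{v_t}\rangle/a\gamma$. Its overlaps are conditionally independent and bounded by $1/\gamma$. Their conditional moments are
$$\mathbb EZ_t=X_t,\qquad\mathbb EZ_t^2=X_t^2+\frac1I-\frac{\|m_{v_t}\|^2}{(a\gamma)^2}.$$
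By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the sums $\sum Z_t$ and $\sum Z_t^2$ are within $N^{2/3}$ of their conditional means at every named leaf. On that event, a good named leaf satisfies
$$\sum_tX_t=N+o(N),\qquad\sum_tX_t^2\le N+V+o(N).$$
The terms $N/I$ have canceled in the second relation, so the bound does not weaken as the noise grows. It follows that
$$\Psi_{N'}\ge\sum_tH(X_t)\ge\frac N2-\frac V{2R}-o(N).$$
Markov's inequality, applied to $(\Psi_{N'})_++V/2R$, now gives
$$\Pr(\text{success})\le CBL\,N'/N+o(1).\tag{5}$$

**Case 2: $u:=I^2\beta>1$.** Take $R=1+1/I$ and $\lambda=I/2$. Use the score
$$F_y(m)=\frac1\lambda\log\mathbb E_m\exp\big(\lambda H(\langle y,\theta\rangle/a\gamma)\big),$$
where $\mathbb E_m$ averages over independent signs with means $m$. We have $|F_y|\le R$.

Flipping one sign changes the exponent by at most $2\lambda/a\gamma=\gamma$. The expectation is affine in each $m_i$, so
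$$|\partial_iF_y|\le\frac{e^\gamma-1}{2\lambda}\le\frac2{a\gamma}.$$

Put $\xi_{v,y}=F_y(m'_v)-F_y(m_v)$. Posterior expectations are martingales, so $\mathbb Ee^{\lambda\xi_{v,y}}=1$, and hence $\mathbb E\xi_{v,y}\le0$. Together with Lemma 3, this verifies the hypotheses of Lemma 2(b).

Here $\rho=(1+I)^2/u$. Choose $g=(1+I)^2u$. Then
$$g\ge\max\{\rho,\ 1/\rho,\ I+1/\beta\},\qquad g/\rho=u^2.$$
By (3), both $R$ and $(1+2\log u)/\lambda$ are at most $CB$. Lemma 2(b) therefore gives
$$\mathbb E(\Psi_{N'}-\Psi_0)_+\le CN'BL.$$

At $m=0$ the overlap $Z$ is symmetric. Since $H$ is odd and $|H(x)|\le|x|$,
$$\mathbb E_0e^{\lambda H(Z)}\le\mathbb E_0\cosh(\lambda Z)\le e^{\lambda^2/2I}.$$
Thus $\Psi_0\le N/4$.

On the other hand, $\mathbb E_\nu H(Z)\ge1-\mathbb E_\nu Z^2/2R\ge1/2$. By the exponential Markov inequality, any fixed leaf has final posterior probability at most
$$\exp\big(\lambda(\Psi_{N'}-N/2+o(N))\big)$$
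of being good. If $\Psi_{N'}\le3N/8$, these probabilities sum to $o(1)$ over the named leaves. Otherwise $\Psi_{N'}-\Psi_0\ge N/8$. Markov's inequality again gives (5).

In both cases, success probability at least $1-2\delta\ge1/2$ forces $N/N'\lesssim BL$ for large $N$. $\square$

#### A.3.4 Proof of Proposition 3 for $s>16$

Let $J=\lfloor s/4\rfloor\ge4$, and choose a set $\Theta\subset[-s/2,s/2]$ of $J$ points spaced $4$ apart. Modify the tree so that edge labels and the vectors $\theta_v$ lie in $\Theta^a$, and design $(v,i)$ has value $\theta_{v,i}$. For a leaf, let $K$ count the pairs $(t,i)$ with $y_{t,i}=\theta_{v_t,i}$. Call the leaf good if $K\ge2aN/3$. Leaf values and $\varepsilon$ are as before.

Rounding an observation to $\Theta$ is correct with probability above $0.95$. Hence $N^\star(\varepsilon,a,\delta)\le N$ for large $N$.

Draw the $\theta_{v,i}$ independently and uniformly, and pass to the null experiment. Let $\Phi_n$ be the maximum over leaves of the posterior mean of $J^K$ after round $n$. For each leaf, this mean is a product of node factors in $[1,J^a]$. Also $\Phi_0\le2^{aN}$.

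Fix a round and a leaf. If no node on its path is evaluated, its product does not change. Otherwise let $v$ be the deepest evaluated inner node on the path. The product is multiplied by at most $J^a$ times the product of the update ratios at the strict ancestors of $v$. The latter product is the same for all leaves below $v$ and has conditional mean one. There are at most $b$ choices of $v$, so
$$\mathbb E\Phi_n\le(1+bJ^a)\,\mathbb E\Phi_{n-1}.$$

Markov's inequality at each named leaf, together with $2\le\sqrt J$, yields
$$\Pr(\text{success})\le(N'b+1)(1+bJ^a)^{N'}J^{-aN/6}.$$
Since $\log J\asymp\kappa\ge1$, success probability at least $1/2$ forces
$$\frac N{N'}\le(6+o(1))\frac{\log(1+bJ^a)}{a\log J}\lesssim1+\frac{\log b}{a\kappa}\lesssim B.\qquad\square$$

### A.4 Proof of Theorem 1 and Corollary 1

Theorem 1 combines Propositions 1–3. The corollary follows from three observations:

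- $B\le1+\sqrt b/a$, so $B\le2$ when $b\le a^2$.
- $L\le2$ whenever $a\kappa+a^2/b\ge\log a$.
- $L=\log^*a$ when $a\ge2$, $b=a^2$, and $a\kappa\le1$. $\square$
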